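\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb P}
\newcommand{\qq}{\mathbb Q}
\newcommand{\ee}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\YY}{\mathcal Y}
\newcommand{\DD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Urns with infinitely many colors]{Large deviations for nonlinear unbalanced urns with infinitely many colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear unbalanced urn with countably many colors. The replacement matrix is irreducible, with non-negative integer entries and bounded column sums. The skewing function $f$ is Lipschitz, with $f(u)/u$ continuous and positive on $[0,1]$. Without any ergodicity or tightness assumption, we prove a large deviation principle for the composition, in the topology of coordinatewise convergence. The exponential deviation inequality known for two colors holds if and only if the mean flow converges uniformly. It fails for every infinite matrix with symmetric support, where deviations have probability at least $\exp(-C\log^2n)$. We then find the true speed for linear urns on the half-line whose rule is eventually translation invariant, has inward drift and admits a suitable Perron eigenvector. The speed is $\log n$, $\log n\log\log n$ or $\log^2n$, according as the growth rate of the urn is smaller than, equal to or larger than the number of balls added by a remote color. Balanced urns belong to the critical case. In the last two cases we obtain the exact constant.
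\end{abstract}
\maketitle

\section{Introduction}

In an urn scheme, a ball is drawn and returned together with new balls, whose colors depend on the color drawn. The scheme is balanced if the number of new balls is always the same. Laruelle and Pag\`es \cite{LP} introduced nonlinear schemes, in which a color is drawn with probability proportional to a function of its frequency, and Idriss \cite{Id} treated the unbalanced version. For two colors and a monotone drift, Shi, Yu and Miao \cite{SYM} proved that the composition deviates from its limit with probability at most $2e^{-an}$. They also considered stochastic approximation on the whole line. There, as in the work of Koml\'os and R\'ev\'esz \cite{KR}, an early excursion can take a long time to be repaired. The resulting bounds may be weaker than exponential, and involve the ratio of the limiting drift to the size of the noise.

An urn with infinitely many colors has both features: its proportions are bounded, but its mass can travel arbitrarily far. Such urns were studied by Bandyopadhyay and Thacker \cite{BT2} and by Mailler and Marckert \cite{MM}. Strong laws are proved in \cite{BJT,MV} and fluctuation theorems in \cite{JMV}. Much less is known about large deviations. The result of \cite{BT1} concerns the color of one sampled ball, and Choi and Sethuraman \cite{CS} treat the particular scheme of linear preferential attachment. The principles of Flajolet, Gabarr\'o and Pekari \cite{FGP}, Franchini \cite{Fr}, and Budhiraja, Waterbury and Zoubouloglou \cite{BWZ} concern finitely many colors.

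We ask how likely a deviation of the whole composition is when the set of colors is countable. Throughout, the replacement matrix is irreducible with non-negative integer entries and bounded column sums, and the skewing function is Lipschitz and asymptotically linear at zero with positive slope. We prove that a large deviation principle at speed $n$ always holds, and we identify the zeros of its rate function. This gives a necessary and sufficient condition for the inequality of \cite{SYM}. The condition fails badly for local rules: if the matrix is infinite and has symmetric support, no deviation bound can be better than $\exp(-C\log^2n)$.

For a class of linear urns on the half-line, defined by $(C_4)$ and $(C_5)$ below, we find the correct speed. It undergoes a phase transition, and the balanced urns are critical. Changing a single entry of the matrix from $2$ to $3$ to $4$ can change the speed from $\log n$ to $\log n\log\log n$ to $\log^2n$. In the critical case the constant is again a ratio of drift to noise.

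Several ideas in the proofs are borrowed. Conditioning on a rare event and using the convexity of entropy goes back to Csisz\'ar \cite{Cs}. We apply it after fixing the history of the few frequent colors, which removes both the nonlinearity and the imbalance. On the half-line we use the embedding of Athreya and Karlin \cite{AK} and the block argument for branching random walks of Biggins \cite{Bi}. Forcing the first few particles is a familiar way to produce deviations of branching random walks \cite{LoP,CH}; see also \cite{CM} for the height of recursive trees. Section 2 contains the model and the results, and Section 3 the proofs.

\section{Main results}

\subsection{The urn model}
Let $E$ be a finite or countable set of at least two colors. For a vector $y$ indexed by $E$, write $|y|=\sum_j|y_j|$ and $y(F)=\sum_{j\in F}y_j$. When color $j$ is drawn, the ball is returned and $H^{ij}\in\{0,1,2,\dots\}$ balls of color $i$ are added, for every $i$. The column sums $H_j=\sum_iH^{ij}$ need not be equal.

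Let $Y_n$ be the vector of ball counts after $n$ draws, with $Y_0$ deterministic, finite and non-zero. Put $T_n=|Y_n|$ and $Z_n=Y_n/T_n$, and let $\FF_n$ be generated by the first $n$ draws. The color $X_{n+1}$ of the next draw has the law
\[
\pp(X_{n+1}=j\mid\FF_n)=\pi_j(Y_n),\qquad \pi_j(y):=\frac{f(y_j/|y|)}{\sum_if(y_i/|y|)} .
\]

\subsection{Assumptions and notation}
We always assume the following.
\begin{enumerate}[$(C_1)$]
\item The function $f$ is Lipschitz on $[0,1]$, and $f(u)=u\varphi(u)$ with $\varphi$ continuous and strictly positive on $[0,1]$.
\item $B:=\sup_jH_j<\infty$.
\item The directed graph with an edge $j\to i$ whenever $H^{ij}\ge1$ is strongly connected.
\end{enumerate}
In particular $n+1\le T_n\le T_0+Bn$. Condition $(C_1)$ holds for the concave functions admitted in \cite{SYM}. It excludes $f(u)=u^2$.

Mass may escape to remote colors, so we work in the compact space $\mathcal M=\{z\in[0,1]^E:|z|\le1\}$ with the product topology. A \emph{control} is a step function $q$ on $[0,1]$ whose values are finitely supported probability vectors. Its path, endpoint and cost are
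\[
y_q(s)=\int_0^sHq(r)\,dr,\qquad e(q)=\frac{y_q(1)}{|y_q(1)|},\qquad J(q)=\int_0^1R\big(q(s)\,\|\,\pi(y_q(s))\big)\,ds,
\]
where $R$ is relative entropy. Define the lower semicontinuous function
\[
I(z)=\sup_{O\ni z,\ O\text{ open}}\ \inf\{J(q):e(q)\in O\},\qquad z\in\mathcal M .
\]

The mean equation $\dot y=H\pi(y)$ is locally Lipschitz for $|\cdot|$ away from $0$. For a probability vector $z$, let $\Phi_t(z)=y(t)/|y(t)|$, where $y$ is the solution with $y(0)=z$. Let $\mathcal H$ be the convex hull of the normalized columns $H^{\cdot j}/H_j$, and put
\[
\mathcal A=\bigcap_{t_0>0}\overline{\{\Phi_t(z):z\in\mathcal H,\ t\ge t_0\}},
\]
with closures taken in $\mathcal M$.

\subsection{Main results}

\begin{thm}\label{ldp}
Under $(C_1)$--$(C_3)$, for every closed $\mathcal C\subset\mathcal M$ and open $O\subset\mathcal M$,
\[
\limsup_{n\to\infty}\frac1n\log\pp(Z_n\in\mathcal C)\le-\inf_{\mathcal C}I,\qquad
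\liminf_{n\to\infty}\frac1n\log\pp(Z_n\in O)\ge-\inf_OI .
\]
\end{thm}

\begin{thm}\label{crit}
Under $(C_1)$--$(C_3)$ we have $\{I=0\}=\mathcal A$. For a probability vector $\nu$, the following are equivalent.
\begin{enumerate}[$(1)$]
\item For every $\eps>0$ there is $a>0$ such that $\pp(|Z_n-\nu|>\eps)\le e^{-an}$ for all large $n$.
\item $\sup_{z\in\mathcal H}|\Phi_t(z)-\nu|\to0$ as $t\to\infty$.
\end{enumerate}
If $(2)$ fails, then $\pp(|Z_n-\nu|>\eps)=e^{-o(n)}$ for all small $\eps$.
\end{thm}

\begin{rem}
Let $f(u)=u$ and $H_j\equiv b$. Then $\Phi_t=\exp(s(H/b-\mathrm{Id}))$ with $s=\log(1+bt)$. So (2) says that the Markov chain which jumps at rate one according to $H/b$ is uniformly ergodic. An example is the urn on $\{0,1,\dots\}$ in which color $j$ adds one ball of color $0$ and one of color $j+1$.
\end{rem}

\begin{thm}\label{bar}
Assume $(C_1)$--$(C_3)$, that $E$ is infinite, and that $H^{ij}>0$ if and only if $H^{ji}>0$. There is a constant $C$ such that, for every probability vector $\nu$, every $\eps\in(0,2)$ and all large $n$,
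\[
\pp(|Z_n-\nu|>\eps)\ge\exp(-C\log^2n).
\]
\end{thm}

\subsection{Urns on the half-line}
Now let $E=\{0,1,2,\dots\}$ and $f(u)=u$. We add two conditions.
\begin{enumerate}
\item[$(C_4)$] There are $j_0\ge1$ and a finitely supported function $h$ on $\mathbb Z$, vanishing below $-j_0$, such that $H^{ij}=h(i-j)$ for all $j\ge j_0$. The function $\psi(\vt)=\sum_kh(k)e^{\vt k}$ satisfies $\psi'(0)<0$.
\item[$(C_5)$] There are $\theta\in\mathbb R$ with $\psi'(\theta)<0$ and a positive vector $v$ with $v_j\asymp e^{\theta j}$ such that $H^{\mathsf T}v=\lambda v$, where $\lambda=\psi(\theta)$.
\end{enumerate}
Under $(C_4)$, a balanced urn satisfies $(C_5)$ with $\theta=0$ and $v\equiv1$. Put
\[
b=\psi(0),\qquad \sigma=-\psi'(0),\qquad K=\max\{k:h(k)>0\}\ge1 .
\]
Thus a remote color adds $b$ balls, and $\lambda$ is the growth rate of the urn in continuous time. Since $\psi$ is convex, $b-\lambda$ has the sign of $\theta$. By Lemma \ref{mean} below, there is a unique probability vector $\nu$ with $H\nu=\lambda\nu$ and $\ip\nu v<\infty$.

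\begin{thm}\label{tri}
Let $f(u)=u$, assume $(C_2)$--$(C_5)$, and fix $\eps\in(0,2)$. Write $\DD_n=\{|Z_n-\nu|>\eps\}$.
\begin{enumerate}[$(1)$]
\item If $\lambda<b$, there are $0<c\le C<\infty$ such that $n^{-C}\le\pp(\DD_n)\le n^{-c}$ for all large $n$.
\item If $\lambda=b$, and in particular if the urn is balanced, then
\[
\lim_{n\to\infty}\frac{\log\pp(\DD_n)}{\log n\,\log\log n}=-\frac{\sigma}{bK}.
\]
\item If $\lambda>b$, then
\[
\lim_{n\to\infty}\frac{\log\pp(\DD_n)}{\log^2n}=-\frac{bw}{2K}\Big(\frac1b-\frac1\lambda\Big)^2,\qquad\text{where } w=\min_{\theta\le\vt<0}\frac{\psi(\vt)}{|\vt|}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Let color $j\ge1$ add three balls of color $j-1$ and one of color $j+1$. Let color $0$ add $d\ge2$ balls of color $0$ and one of color $1$. Then $b=4$, $\sigma=2$, $K=1$, and
\[
v_j=(3/d)^j,\qquad\lambda=d+3/d,\qquad\nu_j=(1-1/d)d^{-j}.
\]
Theorem \ref{tri} gives
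\[
-\log\pp(\DD_n)\ \begin{cases}\asymp\log n,&d=2,\\[2pt] \sim\frac12\log n\log\log n,&d=3,\\[2pt] \sim\frac{9}{608\log(4/3)}\log^2n,&d=4.\end{cases}
\]
The last case shows that the order $\log^2n$ in Theorem \ref{bar} cannot be improved.
\end{rem}

\begin{rem}
The constant in (2) is the mean inward displacement $\sigma/b$ of a new ball divided by its largest outward displacement $K$. It is the counterpart of the ratio of drift to noise in \cite{KR,SYM}. We do not determine the exponent in (1), and Theorem \ref{tri} makes no claim for nonlinear $f$.
\end{rem}

\section{Proofs of main results}

Positive constants $c,C$ may change from line to line and never depend on $n$. We write $\omega$ for a bounded function with $\omega(0+)=0$, and put $\kappa=\max\varphi/\min\varphi$.

Given the color drawn, we choose the ball uniformly among those of that color. Each ball is then drawn with probability between $1/(\kappa T_n)$ and $\kappa/T_n$. The added balls are the \emph{children} of the drawn ball, and the initial balls have generation $0$.

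\begin{lem}\label{depth}
The largest generation $G_n$ present after $n\ge1$ draws satisfies
\[
\pp(G_n\ge D)\le T_0\frac{(\kappa B(1+\log n))^D}{D!},\qquad D=1,2,\dots
\]
\end{lem}

\begin{proof}
Let $N_k(g)$ be the expected number of balls of generation $g$ after $k$ draws. Then $N_k(g)\le N_{k-1}(g)+\kappa Bk^{-1}N_{k-1}(g-1)$. Hence $N_n(D)\le T_0(\kappa B\sum_{k\le n}k^{-1})^D/D!$.
\end{proof}

For a finitely supported probability vector $q$ and $z=y/|y|$, we have
\begin{equation}\label{ent}
R(q\|\pi(y))=\sum_jq_j\log\frac{q_j}{y_j}+\log|y|+\Gamma(q,z),
\end{equation}
where $\Gamma(q,z)=\log\sum_if(z_i)-\sum_jq_j\log\varphi(z_j)$. The function $\Gamma$ is affine in $q$, and $|\Gamma|\le\log\kappa$.

\begin{lem}\label{tools}
Let $q$ be a finitely supported probability vector.
\begin{enumerate}[$(1)$]
\item For probability vectors $z,z'$, $|\Gamma(q,z)-\Gamma(q,z')|\le\omega(\|z-z'\|_\infty)$, with $\omega$ independent of $q$.
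\item If $y'\ge y$ and $|y'|\le(1+\eta)|y|$, then
\[
R(q\|\pi(y'))\le R(q\|\pi(y))+\log(1+\eta)+\omega(\eta).
\]
\item For $\eta\in(0,1)$ there is a finitely supported probability vector $\hat q\ge(1-\eta)q$ with $H\hat q\ge\eta\hat q$. Consequently $R(\hat q\|\pi(H\hat q))\le\log(\kappa B/\eta)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The function $\log\varphi$ is uniformly continuous, so only $\sum_if(z_i)$ needs attention. It equals $\varphi(0)+\sum_i\chi(z_i)$, where $\chi(u)=f(u)-\varphi(0)u$ is Lipschitz and is $o(u)$ at zero. Let $\|z-z'\|_\infty\le\eta$. The indices with $z_i,z_i'\le\sqrt\eta$ contribute at most $\omega(\eta)$ to the difference. There are at most $2/\sqrt\eta$ other indices, and each contributes at most $C\eta$.

(2) This follows from \eqref{ent} and (1).

(3) Fix a color $o$. For $j\ne o$, let $p(j)$ precede $j$ on a shortest directed path from $o$. Let $p(o)$ be any color with an edge to $o$. Every orbit of $p$ is finite. If $q^{(l)}$ is the image of $q$ under the $l$th iterate of $p$, then $Hq^{(l+1)}\ge q^{(l)}$. So $\hat q=(1-\eta)\sum_{l\ge0}\eta^lq^{(l)}$ has the required properties, and the entropy bound follows from \eqref{ent}.
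\end{proof}

Since $\pi$ is homogeneous of degree zero, a control defined on $[0,t]$ can be rescaled to $[0,1]$. This preserves its endpoint and divides its total cost by $t$.

\begin{proof}[\bf Proof of Theorem \ref{ldp}]
{\bf Step 1: the upper bound.} Fix $\eta\in(0,1)$. The \emph{record} of a sequence of $n$ draws consists of the integers $\lfloor T_k/(\eta n)\rfloor$ and $\lfloor Y_k(j)/(\eta n)\rfloor$, for $j\in E$ and for the multiples $k\le n$ of $\lceil\eta n\rceil$. A record has at most $C/\eta^2$ non-zero entries, each at most $C/\eta$.

By Lemma \ref{depth}, the event $G_n>n/\sqrt{\log n}$ has superexponentially small probability. Outside this event, all colors present lie in a deterministic set of size at most $T_0(B+1)^{n/\sqrt{\log n}}$, so only $e^{o(n)}$ records occur. It therefore suffices to bound $\pp(A)$, where $A$ is the event that $Z_n\in\mathcal C$ and the record takes a given value. We may assume that $\pp(A)>0$.

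Let $\qq=\pp(\cdot\mid A)$. Under $\qq$, let $Q_k$ be the conditional law of $X_k$ given the earlier colors, and $q_k$ its unconditional law. Put
\[
\bar Y_k=\ee_\qq Y_k=Y_0+H(q_1+\dots+q_k).
\]
The chain rule for entropy gives
\[
-\log\pp(A)=\sum_{k=1}^n\ee_\qq R(Q_k\|\pi(Y_{k-1})).
\]
Expand each summand by \eqref{ent}. For the first term, the log-sum inequality yields
\[
\ee_\qq\sum_jQ_k(j)\log\frac{Q_k(j)}{Y_{k-1}(j)}\ge\sum_jq_k(j)\log\frac{q_k(j)}{\bar Y_{k-1}(j)}.
\]
Since the record is fixed, $\big|T_k-|\bar Y_k|\big|+\|Y_k-\bar Y_k\|_\infty\le C\eta n$ on $A$, for all $k\le n$ and large $n$. By Lemma \ref{tools}(1), replacing $Y_{k-1}$ by $\bar Y_{k-1}$ changes the other two terms by at most $\omega(\eta)$ when $k>\sqrt\eta\,n$. For smaller $k$ the change is bounded. As $\Gamma$ is affine in $q$, we obtain
\begin{equation}\label{jensen}
\sum_{k=1}^nR(q_k\|\pi(\bar Y_{k-1}))\le-\log\pp(A)+n\,\omega(\eta).
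\end{equation}

By Lemma \ref{tools}(3), there are a finitely supported probability vector $q_0$ and a constant $s_0$ with $R(q_0\|\pi(Hq_0))<\infty$ and $s_0Hq_0\ge Y_0$. Use $q_0$ on $[0,s_0]$, and $q_k$ on $(s_0+k-1,s_0+k]$ for $1\le k\le n$. Each $q_k$ is finitely supported. On the $k$th of these intervals, the path dominates $\bar Y_{k-1}$ and exceeds it by a bounded total mass. By Lemma \ref{tools}(2) and \eqref{jensen}, the rescaled control satisfies
\[
J(q)\le-n^{-1}\log\pp(A)+\omega(\eta)+o(1),
\]
uniformly in the record. Its endpoint lies in the closed set $\mathcal C^\eta$ of points within $\|\cdot\|_\infty$-distance $C\eta$ of $\mathcal C$. Hence
\[
\limsup_{n\to\infty}n^{-1}\log\pp(Z_n\in\mathcal C)\le-\inf_{\mathcal C^\eta}I+\omega(\eta).
\]
Let $\eta\to0$, and use the compactness of $\mathcal M$ and the lower semicontinuity of $I$.

{\bf Step 2: the lower bound.} Let $q$ be a control with $e(q)\in O$ and $J(q)<\infty$. By Lemma \ref{tools}(3), the colors used by $q$ lie in a finite set $F$ in which every color is produced by some color of $F$. With positive probability, all colors of $F$ are present after a fixed sequence of draws.

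From then until time $\lfloor\delta n\rfloor$, require that the colors of $F$ be drawn cyclically. Each of these draws has probability at least $c$, independently of $\delta$. Thus, with probability at least $ce^{-C\delta n}$, we have $Y_{\lfloor\delta n\rfloor}=\delta nr+O(1)$, where $r$ is a fixed vector that is positive on $F$.

For the remaining $n'$ draws, change the measure so that the colors are independent with laws $q(k/n')$. Put $\delta'=\delta/(1-\delta)$. By the law of large numbers, the path of counts divided by $n'$ converges uniformly to $y_q+\delta'r$. The log-likelihood ratio divided by $n'$ converges in probability to
\[
J_\delta=\int_0^1R\big(q(s)\|\pi(y_q(s)+\delta'r)\big)\,ds,
\]
because the frequencies of the colors in $F$ stay bounded below. For small $\delta$, the limit of $Z_n$ lies in $O$. Therefore $\liminf n^{-1}\log\pp(Z_n\in O)\ge-C\delta-J_\delta$.

Since $|y_q(s)|\ge s$, Lemma \ref{tools}(2) and dominated convergence give $\limsup_{\delta\to0}J_\delta\le J(q)$. Finally, $\inf_OI=\inf\{J(q):e(q)\in O\}$.
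\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{crit}]
On $\{|y|\ge s\}$, the map $\pi$ is Lipschitz with constant $C/s$.

Suppose that $I(z)=0$, and take controls with $e(q)\to z$ and $J(q)\to0$. Pinsker's inequality gives $\int_0^1|q-\pi(y_q)|\le\sqrt{2J(q)}$. Fix $s\in(0,1)$, and put
\[
z'=\frac{y_q(s)}{|y_q(s)|}\in\mathcal H,\qquad t=\frac{1-s}{|y_q(s)|}\ge\frac{1-s}{Bs}.
\]
By Gronwall's inequality and homogeneity, $|e(q)-\Phi_t(z')|\to0$. Since $s$ is arbitrary, $z\in\mathcal A$.

Conversely, let $z'\in\mathcal H$ and $t\ge1$. Write $z'=Hq/|Hq|$ with $q$ finitely supported. A solution of the mean equation started from a probability vector has mass at least $1+s$ at time $s$. Hence $\Phi_t$ is Lipschitz with constant $2(1+t)^{C_0}$, for some $C_0$.

Take $\hat q$ from Lemma \ref{tools}(3) with $\eta=(1+t)^{-C_0-1}$, and use it until the path has mass one. This takes time at most one, costs at most $C\log(1+t)$, and ends within $C\eta$ of $z'$. Then follow the Euler scheme of the mean equation for time $t$: on each mesh interval, use the value of $\pi$ at its left end. These values are finitely supported. As the mesh tends to zero, the scheme converges, and its cost tends to zero by Lemma \ref{tools}(2). After rescaling, we have a control of cost at most $C\log(1+t)/t$ whose endpoint is within $C/t$ of $\Phi_t(z')$. The constants do not depend on $z'$, so $I=0$ on $\mathcal A$.

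For finite $F$ and $z\in\mathcal M$,
\begin{equation}\label{scheffe}
|z-\nu|\le2\sum_{j\in F}|z_j-\nu_j|+2\nu(F^c).
\end{equation}
So convergence to $\nu$ in $\mathcal M$ is convergence in norm, and by compactness (2) is equivalent to $\mathcal A=\{\nu\}$. In that case $I$ has a positive minimum outside every open neighborhood of $\nu$, and Theorem \ref{ldp} gives (1). Otherwise, the open set $\{z:|z-\nu|>\eps\}$ meets $\mathcal A$ for small $\eps$, and the lower bound in Theorem \ref{ldp} gives the last assertion.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{bar}]
Put $D=\lceil(6\kappa B+1)\log n\rceil$. The graph is infinite, connected and locally finite, so some color is at distance $D$ from the color of a chosen initial ball. Require that the first $D$ draws follow a shortest path and create a ball of that color. This has probability at least $(\kappa(T_0+BD))^{-D}$. Call this ball and its descendants \emph{new}. The number of other balls is $m\le T_0+BD$.

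At the $k$th subsequent draw there are at least $k$ new balls, provided only new balls have been drawn meanwhile. The chance of drawing a new ball is then at least $(1+\kappa m/k)^{-1}$. Let $\qq$ be the law obtained by conditioning each successive draw to be new. Every sequence of draws has probability at least $e^{-\kappa m(1+\log n)}$ times its $\qq$-probability.

Under $\qq$, a given ball is chosen at the $k$th draw with probability at most $\kappa/k$. By the proof of Lemma \ref{depth}, with $\qq$-probability at least $1/2$ all new balls are within $6\kappa B\log n$ generations of the first one. Their colors are then at distance at least $\log n$ from the initial color.

Choose a finite $F$ with $\nu(F)>\eps/2$. On the event just described, $Y_n(F)\le m$ for large $n$, and so $|Z_n-\nu|\ge2(\nu(F)-Z_n(F))>\eps$. The event has probability at least $\exp(-C\log^2n)$.
\end{proof}

We now prepare the proof of Theorem \ref{tri}, and assume its hypotheses from here on. Write $L=\log n$.

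Give each ball an independent Poisson clock of rate one. When the clock of a ball of color $j$ rings, add the $j$th column of $H$. Let $\YY_t$ be the vector of counts at time $t$, and $t_n$ the time of the $n$th ring. We realize the urn as $Y_n=\YY_{t_n}$, as in \cite{AK}. The \emph{family} of a ball consists of the ball and its subsequent descendants. Balls present at a given time have independent families, and $\YY_t$ is non-decreasing in $t$. Write $\pp_x$ for the process started from one ball of color $x$, and
\[
M_tg(x)=\ee_x\ip{\YY_t}g=(e^{tH^{\mathsf T}}g)(x).
\]

\begin{lem}\label{mean}
There is a unique probability vector $\nu$ with $H\nu=\lambda\nu$ and $\ip\nu v<\infty$. Normalize $v$ by $\ip\nu v=1$. If $\vt>\theta$ and $\psi(\vt)<\lambda$, there are $c,C>0$ such that, whenever $|g(j)|\le e^{\vt j}$ for all $j$,
\[
|e^{-\lambda t}M_tg(x)-\ip\nu gv_x|\le Ce^{-ct+\vt x}.
\]
\end{lem}

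\begin{proof}
We use the following result \cite[Theorem 7.1]{MT}. Let an irreducible chain on a countable set have bounded rates and generator $\mathcal L$. Suppose that a positive function $U$ tends to infinity and satisfies $\mathcal LU\le-cU+C$. Then the chain has a unique invariant law $\tilde\nu$, with $\ip{\tilde\nu}U<\infty$, and $|e^{t\mathcal L}g-\ip{\tilde\nu}g|\le C'e^{-c't}U$ for all $|g|\le U$.

Apply this to the chain with rates $H^{ij}v_i/v_j$ from $j$ to $i$, whose semigroup is $g\mapsto v^{-1}e^{-\lambda t}M_t(vg)$. The function $U(j)=e^{\vt j}/v_j$ satisfies $\mathcal LU=(\psi(\vt)-\lambda)U$ on $[j_0,\infty)$. Put $\nu=\tilde\nu/v$. Some admissible $\vt$ is non-negative; when $\theta<0$ we can take $\vt=0$. So $\nu$ is summable, and rescaling $v$ makes it a probability vector. The equation $H\nu=\lambda\nu$ is equivalent to the invariance of $v\nu$, which gives uniqueness.
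\end{proof}

Fix a finite initial interval $F$ of colors which contains $[0,j_0)$ and all colors produced by those colors, and which satisfies $\nu(F^c)<\min(\eps/4,1-\eps/2)$.

The \emph{free process} is the branching process on $\mathbb Z$ that uses $h$ everywhere. It agrees with ours along each line of descent, as long as the line stays in $[j_0,\infty)$. Let $\xi$ be the random walk with jump rates $h$, which has drift $-\sigma$. The expected number of free balls at time $t$ whose line of descent has a given property equals $e^{bt}$ times the probability that $\xi$ has that property.

Let $\tau$ be the entrance time of $\xi$ in $F$. Then $\mu_x(ds)=e^{bs}\pp(\tau\in ds\mid\xi_0=x)$ is the expected number of balls born in $ds$ that are the first of their line to have a color in $F$. Stopping the martingale $e^{\vt\xi_t-(\psi(\vt)-b)t}$ gives
\begin{equation}\label{mu}
\int e^{-\psi(\vt)s}\mu_x(ds)\le Ce^{\vt x},
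\end{equation}
uniformly for bounded $\vt$. By Lemma \ref{mean}, $M_t\one\le Ce^{\lambda t}$ on $F$. Therefore
\begin{equation}\label{entr}
M_t\one_F(x)\le C\int_{[0,t]}e^{\lambda(t-s)}\mu_x(ds).
\end{equation}

For bounded $\vt\le\theta$ we have $\psi(\vt)\ge\lambda$, so the right side of \eqref{entr} is at most $Ce^{\psi(\vt)t+\vt x}$. Also $\psi(\vt)\le b-\sigma\vt+C\vt^2$. For $x,t=O(L)$, choose $\vt$ to be a small positive multiple of $(\sigma t-x)/L$. This gives
\begin{equation}\label{gauss}
M_t\one_F(x)\le C\exp\big(bt-c(x-\sigma t)^2/L\big),
\end{equation}
provided that either $\lambda<b$, or $\lambda=b$ and $x\ge\sigma t$.

Call a time $t$ \emph{regular} for a number $W>0$ if
\[
|e^{-\lambda t}\ip{\YY_t}g-W\ip\nu g|\le\eta_0W\quad\text{for }g=\one\text{ and }g=\one_{\{j\}},\ j\in F .
\]
By monotonicity and \eqref{scheffe}, we can fix $\eta_0\in(0,1/2)$ with the following property. If $t$ and $t+\eta_0$ are regular for the same $W$, and $t\le t_n\le t+\eta_0$, then $\DD_n$ does not occur. Finally, put
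\[
d_t(x)=\sup_{\|g\|_\infty\le1}|e^{-\lambda t}M_tg(x)-\ip\nu gv_x| .
\]

\begin{lem}\label{settle}
Let $\lambda\ge b$. Then, for some $c>0$,
\begin{equation}\label{expm}
\sup_{x,t}\ee_x\exp(ce^{-\lambda t}|\YY_t|)<\infty .
\end{equation}
Moreover, for each $\rho>0$ there are $\zeta,c,C>0$ with the following property. Suppose that $\ip{Z_k}v\ge\rho$, that $t^*:=\lambda^{-1}\log(n/T_k)-C\ge0$, and that $d_t(x)\le\zeta$ for all $t\ge t^*$ and all colors $x$ present in $Y_k$. Then $\pp(\DD_n\mid\FF_k)\le Ce^{-ck}$.
\end{lem}

\begin{proof}
We have $\|M_t\one\|_\infty\le C_1e^{\lambda t}$. For $\theta=0$ this follows from $v\asymp1$, and for $\theta<0$ from Lemma \ref{mean} with $\vt=0$.

Under $\pp_x$, the variable $|\YY_1|$ is dominated by the size of a birth process with $B$ children per birth, which has an exponential moment. Hence, for all sufficiently small $g\ge0$,
\[
\log\ee_xe^{\ip{\YY_1}g}\le M_1g(x)+C\|g\|_\infty^2 .
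\]
Let $g_l(x)=\log\ee_xe^{a|\YY_l|}$ for integers $l\ge0$. As long as the preceding functions are small, the branching property gives
\[
\|g_l\|_\infty\le C_1ae^{\lambda l}+C\sum_{i<l}e^{\lambda(l-i)}\|g_i\|_\infty^2 .
\]
By induction, $\|g_l\|_\infty\le2C_1ae^{\lambda l}$ whenever $ae^{\lambda l}$ is below a small constant. Monotonicity in $t$ now yields \eqref{expm}.

For the second assertion, restart the clock at $t_k$ and put $W=\ip{Y_k}v\in[\rho T_k,CT_k]$. Choose multiples $t'<t''$ of $\eta_0$, within a bounded distance of $\lambda^{-1}\log(n/T_k)$, such that $We^{\lambda t'}\le n/2$ and $We^{\lambda t''}\ge4(T_0+B)n$. Take $\zeta=\rho\eta_0/2$.

Each variable $e^{-\lambda t}\ip{\YY_t}g$ is a sum of $T_k$ independent terms satisfying \eqref{expm}. By Bernstein's inequality, all multiples of $\eta_0$ in $[t',t'']$ are regular for $W$, except with probability $Ce^{-cT_k}$. In that case $|\YY_{t'}|<T_n<|\YY_{t''}|$. So the $n$th draw occurs between $t'$ and $t''$, and $\DD_n$ does not occur.
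\end{proof}

When $\lambda>b$, put $S_*=(1/b-1/\lambda)L$, and let $\vt_*\in[\theta,0)$ attain the minimum that defines $w$.

\begin{lem}\label{grow}
Let $\lambda>b$ and $\eta>0$. Uniformly in $x\le wS_*$,
\[
\pp_x\big(|\YY_{L/\lambda+x/w+\eta L}|>2Bn\big)\to1 .
\]
\end{lem}

\begin{proof}
During time $\eta L/2$, the first ball has a number of children tending to infinity. Their colors are $x+O(1)$, and their families are independent. Since $\eta$ is arbitrary, it suffices to bound the probability away from zero for $x\le wS_*+O(1)$.

For $\vt<0$, put $u(\vt)=-\psi'(\vt)$ and $\gamma(\vt)=\psi(\vt)-\vt\psi'(\vt)$. The function $\gamma$ increases strictly to $b$ as $\vt\uparrow0$, and $(\psi/|\vt|)'=\gamma/\vt^2$. Let $u_*,\gamma_*$ be the values at $\vt_*$. Then $\gamma_*\ge0$, and we claim that
\begin{equation}\label{ident}
\frac{1-\gamma_*/\lambda}{u_*}=\frac1w,\qquad\frac{\gamma_*wS_*}{u_*}\le L .
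\end{equation}
If $\gamma_*=0$, then $w=u_*$ and both statements hold. Otherwise $\vt_*=\theta$, $w=\lambda/|\theta|$ and $\gamma_*=\lambda-|\theta|u_*$. This gives the equality. The inequality follows from $\gamma_*\le b$, that is, $\lambda-b\le|\theta|u_*$.

Take $\vt>\vt_*$ close to $\vt_*$, write $u=u(\vt)$ and $\gamma=\gamma(\vt)>0$, and take a small $\zeta\in(0,\gamma)$. In the free process at time $\Delta$, select the balls whose displacement is within $\zeta\Delta$ of $-u\Delta$ and whose line has stayed within distance $A$ of its start. By Cram\'er's theorem, for large fixed $\Delta$ and $A$, their expected number exceeds $e^{(\gamma-\zeta)\Delta}>1$.

Repeating the selection defines a supercritical Galton--Watson process with finite variance. Run it for
\[
l=\big\lfloor(x-A-j_0)_+/((u+\zeta)\Delta)\big\rfloor
\]
generations. All selected lines stay in $[j_0,\infty)$, so they belong to our process. By the Paley--Zygmund inequality, with probability bounded below there are at least $\frac12e^{(\gamma-\zeta)l\Delta}$ selected balls at time $l\Delta$. For large $n$, their colors are at most $C\zeta L$.

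From color $j$ there is a directed path to $0$ of length $O(j+1)$. Thus, with probability at least $1/2$, a selected ball has a descendant of color $0$ within a further time $C\zeta L$. Since $v$ is bounded, $M_s\one(0)\ge ce^{\lambda s}$. By \eqref{expm} and the Paley--Zygmund inequality, that descendant has a family of size at least $ce^{\lambda s}$ after time $s$, with probability bounded below. These events are independent for different selected balls. Hence, with probability bounded below,
\[
|\YY_{l\Delta+C\zeta L+s}|\ge c\exp\big((\gamma-\zeta)l\Delta+\lambda s\big).
\]

Choose $s=(L-\gamma_*x/u_*)/\lambda+\eta L/2$, which is positive by \eqref{ident}. If $\vt-\vt_*$ and $\zeta$ are small enough, \eqref{ident} shows that the time on the left is at most $L/\lambda+x/w+\eta L$. The right side is at least $n^{1+\lambda\eta/4}$ for large $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{tri}]
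{\bf Step 1: lower bounds for $\pp(\DD_n)$.} Put
\[
\ell=\lceil L/\log^2L\rceil,\qquad S=b^{-1}\log(4Bn/\ell),\qquad i_*=\lceil\sigma S/K\rceil .
\]
Then $S\sim L/b$, and $S\le L/b$ for large $n$. In each case below we choose an integer $N\ge i_*+2\ell$ and numbers $\delta_0,\dots,\delta_{N-1}\in(0,1]$.

With positive probability, $\YY_1$ is a fixed configuration containing a ball $\beta_0$ of color $j_0$. Require that $\beta_i$ ring within time $\delta_i$ of its birth, or of time $1$ if $i=0$. Let $\beta_{i+1}$ be a child from its first such ring whose color is larger by $K$. These requirements have probability at least $c\prod_{i<N}(\delta_i/2)$. Shift time so that $\beta_N$ is born at time $0$.

The \emph{founders} of level $i<N$ are $\beta_i$ and the other $b-1$ children from that ring. We add the remaining balls of the fixed configuration to level $0$, and let $\beta_N$ form level $N$. Given the prescribed rings, the founders start independent families, which make up the whole population. A founder of level $i$ has color $Ki+O(1)$, and its family starts at a time in $[-\sum_{l\ge i}\delta_l,0]$. We may also require a founder to be \emph{silent}, that is, not to ring, until a given time. We never require this on the top $\ell$ levels.

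Take one founder from each of the top $\ell$ levels, and follow its family from time $0$. In the free process, its size at time $S$ has mean $e^{bS}$ and second moment $O(e^{2bS})$. Its color is at least $\sigma S+\ell-O(1)$. By Doob's inequality, the expected number of its members whose line has entered $F$ is at most $Ce^{bS}S/\ell^2=o(e^{bS})$. So, with conditional probability tending to one,
\[
|\YY_S|\ge\ell e^{bS}/2=2Bn>T_n ,
\]
and then $Y_n(F)\le\YY_S(F)$. It remains to arrange that $\YY_S(F)/n\to0$ in conditional probability. Since $\nu(F)>\eps/2$, the event $\DD_n$ then has conditional probability tending to one.

\emph{The case $\lambda<b$.} Let $N=i_*+2\ell$. Take $\delta_i=1/L$ for $i\ge i_*$, and $\delta_i=a(i_*-i)/L$ for $i<i_*$, with $a>0$ small. Then
\[
\prod_{i<N}(\delta_i/2)=(2L)^{-2\ell}\Big(\frac a{2L}\Big)^{i_*}i_*!\ge e^{-CL}.
\]
Consider a founder of level $i$ and color $x$, and put $r=|i-i_*|$. At time $S$, the age $t$ of its family satisfies $S\le t\le S+1+ar^2/L$, and $|x-\sigma t|\ge r-C$. For small $a$, \eqref{gauss} bounds the conditional mean of $\YY_S(F)$ by
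\[
Ce^{bS}\sum_{r\ge0}e^{-cr^2/L}\le Cn\sqrt L/\ell=o(n).
\]
Hence $\pp(\DD_n)\ge n^{-C}$.

\emph{The case $\lambda=b$.} Let $N=i_*+2\ell$ and $\delta_i=1/L$ for all $i$. Require the founders below level $i_*$ to be silent until time $3b^{-1}\log\log L$. The total probability is at least
\[
(2L)^{-N}e^{-CL\log\log L}=\exp\Big(-(1+o(1))\frac\sigma{bK}L\log L\Big).
\]
Since $M_t\one\le Ce^{bt}$, the silenced founders contribute at most $CLe^{bS}/\log^3L=o(n)$ to the mean of $\YY_S(F)$. By the same bound and \eqref{gauss}, the others contribute at most $C\sqrt Le^{bS}=o(n)$.

\emph{The case $\lambda>b$.} Fix $\eta>0$. Let $N=\lceil AL\rceil$ with $A$ large, and $\delta_i=1/L$. Require each founder of color $x<w(S_*+\eta L)$ to be silent until time $S_*+\eta L-x/w$. There are $b$ founders per $K$ colors, so the total probability is at least
\[
\exp\Big(-\frac{bw}{2K}(S_*+\eta L)^2-O(L\log L)\Big).
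\]

At time $S$, the family of any founder of color $x$ has age $t\le L/\lambda+x/w-\eta L+O(1)$. Put $r=x/w-\eta L/2$. Since $\vt_*x=-\psi(\vt_*)x/w$, inequality \eqref{mu} shows that the family enters $F$ by age $r$ with probability at most $Cn^{-\psi(\vt_*)\eta/2}$. As $\psi(\vt_*)\le\lambda$, later entrances contribute to $\YY_S(F)$ a mean of at most
\[
C\int_{s>r}e^{\lambda(t-s)}\mu_x(ds)\le Ce^{\lambda(t-r)}e^{\psi(\vt_*)r+\vt_*x}\le Cn^{1-\lambda\eta/2}.
\]
There are $O(L)$ founders, so $\YY_S(F)/n\to0$ in conditional probability. Letting $\eta\to0$ gives the lower bound in (3).

{\bf Step 2: the upper bound when $\lambda<b$.} We return to the original clock. Here $\theta>0$. Choose $\vt>\theta$ and $p\in(1,2]$ such that $\psi(\vt)<\lambda$ and $\psi(p\vt)<\lambda$.

For $u=O(e^{\vt x})$, the process $s\mapsto\ip{\YY_s}{M_{t-s}u}$ is a purely discontinuous martingale. It jumps by $H^{\mathsf T}M_{t-s}u(x)$ when a ball of color $x$ rings. Since $p\le2$, the Burkholder--Davis--Gundy inequality gives, for $r\le t$,
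\[
\ee\big|\ip{\YY_t}u-\ip{\YY_r}{M_{t-r}u}\big|^p\le C\int_r^t\ee\ip{\YY_s}{|H^{\mathsf T}M_{t-s}u|^p}\,ds ,
\]
where the absolute value inside the bracket is taken coordinatewise.

By Lemma \ref{mean}, $\ee\ip{\YY_s}{e^{p\vt\cdot}}\le Ce^{\lambda s}$. Taking $u=v$, we see that $e^{-\lambda t}\ip{\YY_t}v$ converges exponentially fast in $L^p$ to a limit $W$. Next take $u=g-\ip\nu gv$ with $\|g\|_\infty\le1$, and $r=0$. Lemma \ref{mean} gives $|M_su(x)|\le Ce^{(\lambda-c)s+\vt x}$. Together these estimates yield
\begin{equation}\label{lp}
\ee\big|e^{-\lambda t}\ip{\YY_t}g-W\ip\nu g\big|^p\le Ce^{-ct}.
\end{equation}

The same argument applies to the family of a single ball, whose limit therefore has positive mean. An initial ball has children of a fixed color at rate one, and their families are independent. Hence $\pp(W<ce^{-\lambda r})\le e^{-cr}$ for all $r>0$. Take $r=\zeta L$ with $\zeta$ small, and apply Markov's inequality to \eqref{lp}. Except with probability $n^{-c}$, all multiples of $\eta_0$ beyond $L/(2\lambda)$ are regular for $W$. Moreover,
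\[
\pp\big(t_n\le L/(2\lambda)+1\big)\le n^{-1}\ee|\YY_{L/(2\lambda)+1}|\le Cn^{-1/2}.
\]
This proves (1).

{\bf Step 3: the upper bound when $\lambda=b$.} Fix a small $\eta>0$, and put
\[
m=\lceil L^3\rceil,\qquad x_n=(1-3\eta)\sigma L/b,\qquad\tau'=\min\{\tau,(1-2\eta)L/b\}.
\]
By the law of large numbers, $\xi_{\tau'}\in F$ with probability tending to one, uniformly in $\xi_0\le x_n$. For $t\ge(1-\eta)L/b$ and $\xi_0=x$, stopping the lines of descent at $\tau'$ gives
\[
e^{-bt}M_tg(x)=\ee\big[e^{-b(t-\tau')}M_{t-\tau'}g(\xi_{\tau'})\big],\qquad v_x=\ee\,v_{\xi_{\tau'}} .
\]
Thus $d_t(x)\le\ee\,d_{t-\tau'}(\xi_{\tau'})$. The functions $d_s$ are uniformly bounded, and they tend to zero on $F$ by Lemma \ref{mean}. So $d_t(x)\to0$ uniformly for these $x$ and $t$.

Since $v$ is bounded below, Lemma \ref{settle} applies at $k=m$ whenever all colors present are at most $x_n$. A ball of generation $g$ has color at most $Kg+C$. By Lemma \ref{depth},
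\begin{align*}
\pp(\DD_n)&\le Ce^{-cL^3}+\pp(G_m\ge x_n/K-C)\\
&\le\exp\Big(-(1-3\eta-o(1))\frac\sigma{bK}L\log L\Big).
\end{align*}
Letting $\eta\to0$ proves (2).

{\bf Step 4: the upper bound when $\lambda>b$.} Keep $m=\lceil L^3\rceil$ and fix a small $\eta>0$. By Lemma \ref{mean} with $\vt=0$, $\|d_t\|_\infty\to0$. So there is $\delta\in(0,1)$ such that Lemma \ref{settle} applies at every $k\in[m,\delta n]$ with $Z_k(F)\ge\eta$. Outside an event of probability $Ce^{-cL^3}$, the event $\DD_n$ therefore implies that $Z_k(F)<\eta$ for all $k\in[m,\delta n]$.

Each draw of a color below $j_0$ adds a ball with color in $F$. For these $k$ we thus have $T_k\le T_0+bk+B\eta T_k$, and so $T_k\le(1+2B\eta)bk$ for large $n$.

The variables $\mathcal E_k=T_k(t_{k+1}-t_k)$ are independent standard exponentials. Except with probability $e^{-cm}$, we have $\sum_{m\le k\le\delta n}(\mathcal E_k-1)/k\ge-1$. In that case $t_n-t_m\ge S_1:=(1-3B\eta)L/b$. By the branching property at $t_m$,
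\begin{equation}\label{prod}
\pp(\DD_n)\le Ce^{-cL^3}+\ee\prod_x\pp_x(|\YY_{S_1}|\le2Bn)^{Y_m(x)} .
\end{equation}

Put $S_2=S_1-L/\lambda-2\eta L$, so that $S_2=S_*-O(\eta L)$. A ball of color $x\le wS_2$ has children of color $x+O(1)$ at rate one. By Lemma \ref{grow}, a child born before time $S_2-x/w$ has more than $2Bn$ balls in its family at time $S_1$, with probability $1-o(1)$. Poisson thinning gives, uniformly in $x$,
\begin{equation}\label{single}
\pp_x(|\YY_{S_1}|\le2Bn)\le\exp\big(-(1-o(1))(S_2-x/w)_+\big).
\end{equation}

We claim that $Y_m([0,x])\ge bx/K-C$ surely, for all $x\le wS_2$. If no ball has color greater than $x$, then $Y_m([0,x])\ge m$ and the claim holds for large $n$. Otherwise, such a ball has at least $x/K-C$ ancestors with colors in $[j_0,x-K]$. Each of them has been drawn, and has added $b$ balls of color at most $x$. This proves the claim.

It follows that
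\[
\sum_xY_m(x)(S_2-x/w)_+=\frac1w\int_0^{wS_2}Y_m([0,x])\,dx\ge\frac{bw}{2K}S_2^2-CL .
\]
Insert this and \eqref{single} into \eqref{prod}, and let $\eta\to0$. This proves (3).
\end{proof}

\end{document}
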